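# A cubic dynamic programming algorithm and PSPACE-completeness for a discrete lot streaming problem in a two-machine flow shop

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the problem of splitting $n$ identical items into consistent integer sublots so as to minimize total flow time in a two-machine flow shop with attached setup times. The best exact algorithm known for it needs $O(n^6)$ time and $O(n^5)$ space, and its complexity has been open. We give an exact algorithm that performs $O(n^3)$ arithmetic operations and stores $O(n^2)$ numbers. We then prove that, with the data encoded in binary, the decision version is PSPACE-complete, although an instance consists of only five numbers and a threshold. We also show how to find a $(1+\varepsilon)$-approximate schedule with $O(\varepsilon^{-3})$ arithmetic operations, for any $n$.

**Keywords** Lot streaming · Flow shop · Total flow time · Dynamic programming · High multiplicity · PSPACE-completeness

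**Mathematics Subject Classification** 90B35 · 90C39 · 68Q17

## 1 Introduction

In lot streaming, a production lot travels through the shop in several sublots, so that successive machines can work on it simultaneously. If every sublot requires a setup, small sublots increase this overlap but waste capacity. The sublot sizes must balance the two effects.

Several such problems are well understood. For one machine and total flow time, Shallcross (1992) gives an algorithm that is polynomial in the binary input length. Brucker and Shakhlevich (2011) do the same for makespan in a flow shop whose machines have equal setup times and equal processing times. For makespan on two arbitrary machines with attached setups, Alfieri et al. (2012) solve the discrete problem in $O(n^3)$ time, where $n$ is the number of items.

This paper concerns total flow time on two machines. Bukchin et al. (2002) introduced the problem and developed a heuristic for its continuous variant. Alfieri et al. (2021) solve the discrete variant in $O(n^6)$ time and $O(n^5)$ space, which to our knowledge is the best bound available. They also propose a heuristic with $O(n^3)$ time and $O(n^2)$ space. They point out that their exact algorithm is not polynomial in the input length, and they leave the complexity of the problem open.

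We make three contributions.

1. We solve the discrete problem exactly in $O(n^3)$ time and $O(n^2)$ space, the bounds previously attained by the heuristic (Theorem 1).
2. We obtain a $(1+\varepsilon)$-approximation in $O(\varepsilon^{-3})$ time, for the discrete and the continuous variant (Theorem 2).
3. We prove that the decision version of the discrete problem, with binary input, is PSPACE-complete (Theorem 3). Hence even the optimal value cannot be computed in polynomial time unless P = PSPACE.

Throughout, the time bounds of our algorithms count arithmetic operations, and their space bounds count stored numbers.

Hardness results for problems defined by a fixed number of integers go back to Manders and Adleman (1978). Rounding is known to make linear dynamical systems PSPACE-hard when the dimension is part of the input (Baier et al. 2020). Our reduction borrows two classical devices: the representation of bits by residues modulo primes (Stockmeyer and Meyer 1973), and modulus amplification by polynomials (Toda 1991; Beigel and Tarui 1994). We use them to store a circuit in the fractional parts of the sublot sizes of a continuous schedule.

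Sect. 2 defines the problem and states two structural properties, which are proved in Appendix A. Sect. 3 contains the algorithms and Sect. 4 the complexity result. Sect. 5 lists some remaining questions.

## 2 Problem description and basic properties

An instance consists of the number of items $n$, processing times $p_1,p_2>0$ and setup times $s_1,s_2\ge0$ for the machines $M_1,M_2$. The times are rational. We write $p=\max\{p_1,p_2\}$ and $s=\max\{s_1,s_2\}$.

A *schedule* is a sequence $(x_1,\dots,x_b)$ of positive integers with sum $n$, where $b$ is free. In the continuous variant, the sizes are positive reals. Let $X_i=x_1+\dots+x_i$. With $C_{20}=0$, sublot $i$ leaves the two machines at times
$$C_{1i}=is_1+p_1X_i,\qquad C_{2i}=\max\{C_{1i},C_{2,i-1}\}+s_2+p_2x_i .$$
The objective is to minimize $F=\sum_i x_iC_{2i}$. The decision version asks whether some schedule has $F\le F_1$ for a given threshold $F_1$. Unrolling the recursion gives the usual critical path formula
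$$C_{2i}=\max_{1\le q\le i}\{qs_1+p_1X_q+(i-q+1)s_2+p_2(X_i-X_{q-1})\}.\tag{1}$$

Write $t^+=\max\{t,0\}$. Let $w_i=(C_{2,i-1}-C_{1i})^+$ be the time sublot $i$ waits for $M_2$, and let $\delta_i=(C_{1,i+1}-C_{2i})^+$ be the idle time of $M_2$ after sublot $i$. With $e_i=s_1+p_1x_{i+1}-s_2-p_2x_i$, we have
$$w_1=0,\qquad w_{i+1}=(w_i-e_i)^+,\qquad e_i=\delta_i+w_i-w_{i+1}.\tag{2}$$

**Lemma 1** *Some optimal schedule has no sublot larger than $K=\min\{n,\lfloor\sqrt{1+8ns/p}\rfloor\}$.*

**Lemma 2** *If $\min\{s_1,s_2\}\ge s/2>0$, then every optimal schedule has at most $J=1+137\sqrt{np/s}$ sublots.*

## 3 Dynamic programming algorithms

### 3.1 An exact algorithm

If $K=1$, then unit sublots are optimal. Assume $K\ge2$, which implies $s>0$ and $K^2\le 11ns/p$.

Call sublot $i$ *leading* if $i=1$ or $C_{1i}>C_{2,i-1}$. This notion is close to the pivotal sublot of Alfieri et al. (2021). A *block* consists of a leading sublot and all following sublots before the next leading one. It has *type* $(x,j,Y)$ if its first sublot has size $x$ and it contains $j$ sublots and $Y$ items.

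Measure time from the start of the block on $M_1$. Whatever precedes it, the block then leaves the two machines at
$$A(j,Y)=js_1+p_1Y,\qquad B(x,j,Y)=s_1+p_1x+js_2+p_2Y .$$
Blocks can therefore be optimized independently of their position.

Let $G(x,j,Y)$ be the least total flow time of a block of type $(x,j,Y)$. Then $G(x,1,Y)$ equals $xB(x,1,x)$ if $Y=x$, and $\infty$ otherwise. For $j\ge2$,
$$G(x,j,Y)=\min_{Y'<Y:\ A(j,Y)\le B(x,j-1,Y')}\{G(x,j-1,Y')+(Y-Y')B(x,j,Y)\}.\tag{3}$$

Fix $x$ and $j$. Regard the expression in braces as a matrix with rows $Y$ and with those columns $Y'$ for which $G(x,j-1,Y')$ is finite. Replace the two constraints by a symbolically large multiple of the penalty
$$(A(j,Y)-B(x,j-1,Y'))^++(Y'-Y+1)^+ .$$
The resulting matrix is Monge. Indeed, $-Y'B(x,j,Y)$ is Monge because $B$ increases with $Y$, and each penalty term is a convex function of $p_1Y-p_2Y'$ or of $Y-Y'$. All row minima of a Monge matrix with at most $n$ rows and columns can be found with $O(n)$ evaluations (Aggarwal et al. 1987). Thus all values $G(x,j,Y)$ with $x\le K$ are obtained in $O(n^3)$ time.

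Few types can occur before the last block. A sublot of size $x'$ placed after a block is leading exactly when
$$s_1+p_1x'>B(x,j,Y)-A(j,Y).\tag{4}$$
Call a type with $j,Y\le n$ *admissible* if

- $x\le K$;
- $0\le B(x,j,Y)-A(j,Y)<s_1+p_1K$;
- $j\le J$, in case $\min\{s_1,s_2\}\ge s/2$.

By Lemmas 1 and 2, some optimal schedule has all sizes at most $K$, and all its blocks except possibly the last are admissible.

There are $O(n^2)$ admissible types. If $\min\{s_1,s_2\}\ge s/2$, there are at most $nKJ$ of them, and $KJ\le n+137\sqrt{11}\,n$. Otherwise $|s_1-s_2|>s/2$. For fixed $x$ and $Y$, the second condition then leaves at most $3+2pK/s$ values of $j$, and $nK(3+2pK/s)\le 25n^2$.

For $x\le K$, let $H(m,x)$ be the least total flow time of $m$ items over the schedules that start with size $x$, have all leading sublots of size at most $K$, and have all blocks but the last admissible. Let $\bar H(m,x)=\min_{x\le x'\le K}H(m,x')$. For an admissible type, let $\bar x(x,j,Y)$ be the least positive integer $x'$ satisfying (4). Separating the first block gives
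$$H(m,x)=\min\Big\{\min_jG(x,j,m),\ \min_{j,Y}\big\{G(x,j,Y)+(m-Y)A(j,Y)+\bar H(m-Y,\bar x(x,j,Y))\big\}\Big\},$$
where the last minimum is over the admissible $(x,j,Y)$ with $Y<m$. The optimal value is $\bar H(n,1)$.

For each $m=1,\dots,n$, the recursion inspects every admissible type at most once, so it takes $O(n^3)$ time in total. From (3) we retain only the admissible entries and the minima over $j$, which requires $O(n^2)$ space. Backtracking identifies the block types of an optimal schedule. Rerunning (3) recovers each block in $O(jY)$ time and space. We have proved the following.

**Theorem 1** *An optimal schedule can be computed in $O(n^3)$ time and $O(n^2)$ space.*

### 3.2 An approximation scheme

**Lemma 3** *Let $\gamma>0$ be such that $n/\gamma$ is an integer. In a continuous schedule, round every $X_i$ up to a multiple of $\gamma$ and delete the empty sublots. Then $F$ increases by at most $2p\gamma n$.*

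*Proof* View $F$ as the integral, over $t\in(0,n]$, of the completion time of the sublot containing $t$. Rounding increases each term in (1) by at most $2p\gamma$, and it moves no point $t$ to a later sublot. Deleting empty sublots delays nothing. □

**Theorem 2** *For $0<\varepsilon\le1$, a schedule within a factor $1+\varepsilon$ of the optimum can be computed in $O(\varepsilon^{-3})$ time, both in the discrete and in the continuous variant.*

*Proof* Let $N=\lceil8/\varepsilon\rceil$. A discrete instance with $n\le N$ is solved exactly. In all other cases, put $\gamma=n/N$ and apply Theorem 1 to $N$ items with processing times $\gamma p_1,\gamma p_2$. This gives the best schedule whose sizes are multiples of $\gamma$. In the discrete variant, round it as in Lemma 3 with step $1<\gamma$. The total loss is at most $4p\gamma n=4pn^2/N$, and every schedule has $F\ge pn^2/2$. □

## 4 Computational complexity

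We construct instances in which every good schedule is close to a continuous *reference schedule* with essentially no waiting and no idle time. The fractional parts of its sizes can be prescribed. Rounding them creates small waiting times, which follow a running maximum and can be cleared at a price. Deciding where to clear them will encode a quantified Boolean formula.

We start from the PSPACE-complete problem of deciding a formula
$$\Psi=\forall u_1\exists v_1\cdots\forall u_m\exists v_m\ \psi(u,v)$$
(Stockmeyer and Meyer 1973). By adding dummy variables, we may assume that $m$ exceeds the length of $\psi$ and any fixed constant. All constants hidden in $O(\cdot)$ are absolute. We write $[\cdot]$ for the 0–1 value of a statement.

### 4.1 A segmentation problem

Given integers $T,r$ and a function $a$, define the cost of a partition $0=\tau_0<\dots<\tau_q=T$ with integer breakpoints as
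$$\Phi=\sum_{t=0}^{q-1}\big(r+(\tau_{t+1}-\tau_t)\,a(\tau_t)\big).$$
This is a lot sizing problem in the sense of Wagner and Whitin (1958), here with exponentially many periods.

**Lemma 4** *From $\Psi$ one can compute in polynomial time positive integers $N,T,r\le W$, with $W\ge2^m$, and a circuit for a nonincreasing function $a:\{0,\dots,T-1\}\to\{1,\dots,W\}$, such that:*

1. *if $\Psi$ is true, some partition with $q=N$ has $\Phi\le W$;*
2. *if $\Psi$ is false, every partition has $\Phi\ge W+1$.*

*Proof* Let $u^0,\dots,u^N$, with $N=2^{m+2}-4$, be the depth-first tour of the tree of binary strings of length at most $m$. It starts and ends at the empty string, and $u^t$ is computable from $t$ in polynomial time. A *label at time $t$* is a binary string $v$ of the same length as $u^t$. If this length is $m$, we also require $\psi(u^t,v)$ to hold.

Put $\operatorname{pos}(v)=\sum_i(2v_i-1)3^{m-i}$, so that $|\operatorname{pos}(v)|<3^m/2$. For strings $v,v'$ of lengths $l-1$ and $l$, we have $|\operatorname{pos}(v')-\operatorname{pos}(v)|\ge3^{m-l}$, with equality exactly when $v'$ extends $v$. The tour moves $2^{l+1}$ times between these two lengths. Hence any labels $v^0,\dots,v^N$ satisfy
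$$\sum_{t}\big(\operatorname{pos}(v^{t+1})-\operatorname{pos}(v^t)\big)^2\ \ge\ \Delta:=\sum_{l=1}^m2^{l+1}9^{m-l}.\tag{5}$$
Equality means that each downward step appends a bit to the label and each upward step deletes the last bit. In that case each node has the same label at all its visits, and this label extends the label of its parent. Such labellings are precisely the winning strategies of the existential player. So equality in (5) is attainable if and only if $\Psi$ is true.

Set $\ell=3^m+2\Delta$, $T=N\ell$, $r=\ell^2$ and $W=T^2+2\ell T+\Delta$. Let *layer $t$* consist of the numbers $t\ell+\operatorname{pos}(v)$, where $v$ is a label at time $t$. Let $S$ be the union of the layers. Membership in $S$ is decidable in polynomial time. Define
$$a(\tau)=2(T-\tau)+2[\tau\notin S],$$
which is nonincreasing. With $\ell_t=\tau_{t+1}-\tau_t$, the identity $\sum_t2\ell_t(T-\tau_t)=T^2+\sum_t\ell_t^2$ gives
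$$\Phi=T^2+2\ell T+\sum_t(\ell_t-\ell)^2+2\sum_t\ell_t[\tau_t\notin S].$$
A winning strategy therefore yields a partition with $q=N$ and $\Phi=W$.

Conversely, let $\Phi\le W$. Then $|\ell_t-\ell|\le\Delta$, so $\ell_t\ge3^m+\Delta$, which forces all breakpoints into $S$. Points of one layer differ by less than $3^m$. Points of distinct nonadjacent layers differ by more than $\ell+\Delta$. Thus $q=N$ and $\tau_t$ lies in layer $t$. The corresponding labels attain equality in (5), so $\Psi$ is true. Since $\Phi$ is an integer, the lemma follows. □

### 4.2 Local sequences and cuts

A *local sequence* is an integer sequence $\beta_1,\dots,\beta_k$ given as an explicit sum of terms $c\,[j\equiv j_0 \pmod q]$. Each modulus $q$ is a product of at most three distinct primes and is written in unary. The length $k$ and the integers $c$ are written in binary.

**Lemma 5** *Let $M,Z\ge2$ be powers of two, and let a circuit of size $G$ compute $\alpha:\{0,\dots,M-1\}\to\{0,\dots,Z\}$. One can compute in polynomial time an integer $D$ and a local sequence of length $k=MD$ with $|\beta_j|=O(ZG^2)$, such that the maximum of $\beta$ on the cell $\{cD+1,\dots,(c+1)D\}$ is $\alpha(c)$ for every $c$.*

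*Proof* Let the gates have fan-in at most two, and let the output be written on $1+\log_2Z$ wires. Add a wire carrying the constant 1, and let $G$ count all wires. Give the input wire of significance $2^l$ the weight $\omega_g=2^l/M$, the constant wire the weight $1/(2M)$, and the other wires the weight 0.

Assign to each wire $g$ its own set of $\lceil\log_2(16GM)\rceil$ primes, using the smallest primes available. Let $Q_g\ge16GM$ be their product. Put
$$\Pi=\prod_gQ_g,\qquad J_g=(\lfloor\omega_gQ_g\rfloor+1)\,\Pi/Q_g .$$
Then $0<J_g/\Pi-\omega_g\le1/Q_g$. The primes of all other wires divide $J_g$. Since $0<\lfloor\omega_gQ_g\rfloor+1<Q_g$, some prime $\pi_g$ of wire $g$ does not.

For an integer $j$, give wire $g$ the value $z_g(j)=[\pi_g\nmid j]$, and perform the following $O(G^2)$ tests:

- $j\equiv z_g(j)J_g\pmod\pi$, for every wire $g$ and every prime $\pi$ of $g$;
- the constant wire has value 1;
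- every gate is evaluated correctly.

Let $\beta_j$ be the number on the output wires minus $2Z$ times the number of failed tests. Each test and each output bit depends on the residues of $j$ modulo at most three primes, so $\beta$ is local. If a test fails, then $\beta_j<0$.

By the Chinese remainder theorem, $j$ passes all tests exactly when, for some input $c$, it is congruent modulo $\Pi$ to $j_c=\sum_gz_gJ_g$, where $(z_g)$ is the computation on $c$. In that case $\beta_j=\alpha(c)$. Moreover,
$$c+\tfrac12<Mj_c/\Pi\le c+\tfrac9{16}.$$
Take $D=\lfloor\Pi/M\rfloor\ge3M$. Then $cD<j_c\le(c+1)D$. As $k\le\Pi$, the index $j_c$ is the only one in cell $c$ that passes all tests. □

A set $R\subseteq\{1,\dots,k-1\}$ of *cuts* divides $1,\dots,k$ into segments, where cut $i$ separates $i$ from $i+1$. Let $y_j(R)$ be the maximum of $\beta_i$ over the indices $i\le j$ in the segment of $j$. For a parameter $\lambda$, define
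$$\Gamma(R)=\sum_{j=1}^k\big(k-j+\tfrac12\big)y_j(R)+\lambda\sum_{i\in R}i(k-i).$$

**Lemma 6** *From $\Psi$ one can compute in polynomial time a local sequence of length $k\ge2^m$ with $|\beta_j|\le k$, rationals $\lambda\in[1/k,1]$ and $\Gamma_0\in[0,k^2]$, and an integer $\bar z\in[0,k^2]$, such that:*

1. *if $\Psi$ is true, some $R$ satisfies $f:=\bar z-\sum_{i\in R}(k-i)\ge0$ and $\Gamma(R)+\lambda kf\le\Gamma_0-1$;*
2. *if $\Psi$ is false, every $R$ satisfies $\Gamma(R)\ge\Gamma_0+1$.*

*Proof* Take the data of Lemma 4. Let $Z$ be the least power of two with $Z\ge W$, and put $\theta=Z^{-4}$ and $M=Z^{20}$. For $0\le\tau<2Z$, let *period $\tau$* consist of the $\theta M$ consecutive cells starting with cell $M/2+\tau\theta M$. Let $\alpha$ equal $a(\tau)$ on period $\tau$ for $\tau<T$, and 0 elsewhere.

Apply Lemma 5. The circuit has size polynomial in $m$, so $|\beta_j|\le Z^2\le k$. Period $\tau$ contains the indices $P_\tau<j\le P_{\tau+1}$, where $P_\tau=k/2+\tau\theta k$. Set
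$$\lambda=2\theta r,\qquad\Omega=\theta k^2/2,\qquad\Gamma_0=\Omega\big(W+\tfrac12\big),\qquad\bar z=Nk/2 .$$
The weights $k-j+\frac12$ in one period sum to between $(1-O(Z^{-3}))\Omega$ and $\Omega$. A cut in $[P_0,P_{2Z}]$ costs between $(1-O(Z^{-3}))r\Omega$ and $r\Omega$.

*Part 1.* Take the partition of Lemma 4 and let $R=\{P_{\tau_1},\dots,P_{\tau_N}\}$. Then $y_j\le a(\tau_t)$ for $P_{\tau_t}<j\le P_{\tau_{t+1}}$, and $y_j\le0$ elsewhere. Hence $\Gamma(R)\le\Omega W$. Also, $f=\sum_{i\in R}(i-k/2)$ lies in $[0,NT\theta k]$, so $\lambda kf\le4\theta rNT\Omega\le4\Omega/Z$. Part 1 follows.

*Part 2.* We may assume $\Gamma(R)\le\Omega(W+1)\le k^2$. Since $y_j\ge-Z^2$, the cuts cost at most $k^2Z^2$ in total. With $\zeta=Z^{-7}$, at most $Z^2/(\theta\zeta)=Z^{13}$ cuts therefore lie in $[\zeta k,(1-\zeta)k]$.

Call $j$ *bad* if $j\le\zeta k+2D$, if $j>(1-\zeta)k$, if $j$ is in the first cell of period 0, or if some cut $i$ satisfies $j-2D<i<j$. Since $D=kZ^{-20}$, there are $O(kZ^{-7})$ bad indices.

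In each cell of periods $0,\dots,T-1$, choose an index that maximizes $\beta$, and call it a *peak*. Let $j^\circ$ be the last peak. For $0\le i<j^\circ$, let $\tau(i)$ be the period of the first peak after $i$. The values $\tau(i)$ with $i\in R\cup\{0\}$ and $i<j^\circ$, together with $T$, form a partition $0=\tau_0<\dots<\tau_q=T$. Its $q-1$ inner breakpoints come from distinct cuts between $P_0$ and $j^\circ$.

Define $\hat y_j=a(\tau_t)$ for $P_{\tau_t}<j\le P_{\tau_{t+1}}$. If there is no cut in $[j^\circ,P_{T+r})$, also define $\hat y_j=1$ for $P_T<j\le P_{T+r}$. Let $\hat y_j=0$ elsewhere. We claim that $y_j\ge\hat y_j$ whenever $j$ is not bad.

For such $j$, the whole preceding cell lies in the segment of $j$, so $y_j\ge0$. If $\hat y_j$ was set to 1 by the second rule, then $y_j\ge\beta_{j^\circ}\ge1$. Finally, let $P_{\tau_t}<j\le P_{\tau_{t+1}}$, and let $i$ be the last cut before $j$, or 0 if there is none. The cell preceding $j$ contains a peak, so the first peak after $i$ precedes $j$. Hence $\tau(i)\le\tau_t$ and $y_j\ge a(\tau(i))\ge a(\tau_t)$. This proves the claim.

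For bad $j$ we still have $y_j\ge\hat y_j-2Z^2$. Replacing $y$ by $\hat y$ thus raises the first sum in $\Gamma$ by at most $O(k^2Z^{-5})=O(\Omega/Z)$. Of the $q$ charges $r$ in $\Phi$, the cuts before $j^\circ$ account for $q-1$. The last is accounted for either by a cut in $[j^\circ,P_{T+r})$ or by the $r$ periods with $\hat y_j=1$. Therefore
$$\Gamma(R)\ge(1-O(Z^{-3}))\,\Omega\Phi-O(\Omega/Z)\ge\Omega\,(W+1-O(1/Z))\ge\Gamma_0+1.\qquad\square$$

### 4.3 Construction of the instance

Take the data of Lemma 6, and put $h=k^{-5}$ and $\eta=k^{-12}$.

**Lemma 7** *One can compute in polynomial time a rational polynomial $P$ such that $P(j)-h\beta_j$ is within $\eta$ of an integer for $j=1,\dots,k$.*

*Proof* Let $\phi$ be a rational polynomial, $\pi$ a prime, $j_0$ a residue and $\eta'>0$. Choose the least $e\ge1$ with $\pi^e\ge(1+\deg\phi)k^{\deg\phi}/\eta'$. Round the coefficients of $\phi$ to multiples of $\pi^{-e}$. The resulting polynomial $\tilde\phi$ differs from $\phi$ by at most $\eta'$ on $[1,k]$.

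By Fermat's little theorem,
$$E(j)=\big(1-(j-j_0)^{(\pi-1)e}\big)^e$$
is congruent modulo $\pi^e$ to $[j\equiv j_0\pmod\pi]$. Hence, modulo 1, the value $E(j)\tilde\phi(j)$ is within $\eta'$ of $[j\equiv j_0\pmod\pi]\,\phi(j)$. The degree and the bit size of $E\tilde\phi$ are polynomial in those of $\phi$ and in $\pi$, $\log k$ and $\log(1/\eta')$.

For each term $c\,[j\equiv j_0\pmod q]$ of $\beta$, start from the constant $hc$ and apply this operation once for each prime factor of $q$. There are at most three applications per term, so all sizes remain polynomial. Add the results, with $\eta'$ equal to $\eta$ divided by three times the number of terms. □

Write $P(j)=\sum_{l=0}^Lc_l\binom jl$ with $L\ge1$. After reducing modulo 1, we may assume $0\le c_l<1$. Let $Q$ be $k^{L+14}$ times a common denominator of the $c_l$. Define
$$U=Q^L+\sum_{l=1}^Lc_lQ^{l-1},\qquad\xi_0=\big\lceil U\big(k+\tfrac12\big)\big\rceil-c_0,\qquad\xi_j=\xi_0-\sum_{l=1}^{L+1}\binom jlUQ^{1-l}.$$
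The numbers $\xi_1,\dots,\xi_k$ are the reference sizes. Note that $k^{15}\le Q\le U\le2Q^L$. With $\rho=1+1/Q$ and $\sigma=U+\xi_0/Q$, there are integers $n_j$ such that, for $1\le j\le k$,
$$\xi_j=U\big(k-j+\tfrac12\big)+O(U\eta),\tag{6}$$
$$\xi_{j+1}-\rho\xi_j+\sigma=O(\eta),\tag{7}$$
$$n_j=\xi_j+h\beta_j+O(\eta).\tag{8}$$

For (6), the terms with $l\ge2$ contribute $O(Uk^2/Q)$. For (7), Pascal's rule shows that the left side equals $\binom j{L+1}UQ^{-L-1}$. For (8), put $c_{L+1}=0$. For $1\le l\le L+1$, the number $UQ^{1-l}-c_l$ exceeds an integer by at most $2/Q$. Thus $\xi_j+P(j)$ is within $4k^{L+1}/Q$ of an integer, and Lemma 7 applies.

With $\kappa=h\lambda U$, the instance is
$$p_1=1,\qquad p_2=\rho,\qquad s_1=3U+2\kappa,\qquad s_2=s_1-\sigma>0,\qquad n=\bar z+\sum_{j=1}^kn_j .$$
To define the threshold, let $g=1+2\rho$ and $\nu=3U(k+\frac12)+\kappa(k+1)$, and put
$$F_0=\frac{n^2}2+(s_2+\nu)n+\sum_{j=1}^k\Big(\frac g2\xi_j^2+(s_1j-\nu)\xi_j\Big),\qquad\Gamma_\beta=\sum_{j=1}^k\big(k-j+\tfrac12\big)\beta_j,$$
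$$F_1=F_0+hU(\Gamma_0-\Gamma_\beta).$$

All these numbers are computable in polynomial time. The sums involving $\xi_j$ are sums of explicit polynomials in $j$. Those involving $\beta_j$ split into sums over arithmetic progressions. By (8), $\sum_jn_j$ is the integer nearest to $\sum_j(\xi_j+h\beta_j)$.

### 4.4 Analysis of the instance

Consider any schedule, and put $x_j=w_j=0$ for $j>b$. For $j\le k$, let $d_j=x_j-\xi_j$, and let $d^*=\max_j|d_j|$. Since $\sum_jx_jX_j=(n^2+\sum_jx_j^2)/2$, we have
$$F=\frac{n^2}2+s_2n+\sum_j\Big(\frac g2x_j^2+s_1jx_j+x_jw_j\Big).$$

Let $\mu_i=\kappa i(k-i)$, so that $\mu_0=\mu_k=0$. By (6), for $j\le k$,
$$g\xi_j+s_1j-\nu=\kappa(2j-k-1)+O(U\eta)=\mu_{j-1}-\mu_j+O(U\eta).$$
For $j>k$ we have $s_1j-\nu\ge U$. Subtracting $F_0$ and summing by parts gives
$$F-F_0=\sum_{i<k}\mu_i(d_{i+1}-d_i)+\sum_{j\le k}x_jw_j+\frac g2\sum_{j\le k}d_j^2+\Lambda+O(U\eta kd^*).\tag{9}$$
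Here $\Lambda$ collects the terms with $j>k$. If $t$ items lie beyond sublot $k$, then $\Lambda\ge Ut$, and $\Lambda=0$ when $t=0$. Moreover, if $b\ge k$, then (7) gives
$$e_i=d_{i+1}-d_i+O(\eta+d^*/Q)\qquad(i<k).\tag{10}$$

**Lemma 8** *Suppose that $b=k$ and $x_j=n_j+z_j$, where $z_1\le\dots\le z_k$ and $|z_j|=O(k^3)$. Let $m_i=z_{i+1}-z_i$ and $R=\{i:m_i>0\}$. Then*
$$\frac{F-F_0}{hU}=\sum_{j=1}^k\big(k-j+\tfrac12\big)y_j(R)+\lambda\sum_{i<k}i(k-i)m_i-\Gamma_\beta+O(1/k).$$

*Proof* By (8), $d_j=z_j+h\beta_j+O(\eta)$, so $d^*=O(k^3)$. Then (10) yields
$$e_i=m_i+h(\beta_{i+1}-\beta_i)+O(\eta).\tag{11}$$
We show by induction, using (2), that $w_j=h(y_j-\beta_j)+O(j\eta)$. This holds for $j=1$. If $m_i=0$, then up to the accumulated error
$$w_{i+1}=h(y_i-\beta_{i+1})^+=h(y_{i+1}-\beta_{i+1}).$$
If $m_i\ge1$, then $w_i-e_i\le O(hk)-1<0$. So $w_{i+1}=0$, and also $y_{i+1}=\beta_{i+1}$.

Now substitute in (9), using $\sum_i\mu_i\le hUk^3$ and $x_j=U(k-j+\frac12)+O(U\eta)$:
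$$\sum_i\mu_i(d_{i+1}-d_i)=hU\lambda\sum_ii(k-i)m_i+O(h^2Uk^4),$$
$$\sum_jx_jw_j=hU\sum_j\big(k-j+\tfrac12\big)(y_j-\beta_j)+O(U\eta k^3).$$
The remaining terms are $O(k^7+U\eta k^4)$. All the errors are $O(hU/k)$. □

**Lemma 9** *Every schedule with $F\le F_1$ satisfies the hypotheses of Lemma 8.*

*Proof* We have $F-F_0\le hU(\Gamma_0-\Gamma_\beta)\le hUk^3$. Since $|\mu_j-\mu_{j-1}|\le hUk$, the first sum and the error term in (9) are $O(hUk^2d^*)$. The other terms are nonnegative, so
$$(d^*)^2\le hUk^3+O(hUk^2d^*).$$
Hence $d^*=O(hUk^2)=O(U/k^3)$. By (6), $x_j\ge U/4$ for all $j\le k$. In particular $b\ge k$.

Let $V=\sum_{i<k}\delta_i+\sum_{j\le k}w_j+t$. By (2) and (10),
$$\sum_{i<k}|d_{i+1}-d_i|\le2V+O(k\eta(1+d^*)).$$
By (8), $\sum_{j\le k}d_j=\bar z-t+O(1)$, so the mean of the $d_j$ is $O(k+V)$. Together, these bounds give $d^*=O(k+V)$.

Insert (10) and $e_i=\delta_i+w_i-w_{i+1}$ into (9):
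$$hUk^3\ge\sum_{i<k}\mu_i\delta_i+\sum_{j\le k}(x_j+\mu_j-\mu_{j-1})w_j+Ut-O(U\eta k(k+V)).$$
Here $\mu_i\ge\kappa(k-1)\ge hU/2$ and $x_j+\mu_j-\mu_{j-1}\ge U/8$. Since $\eta k=o(h)$, the inequality first implies $V=O(k^3)$. It then implies
$$\sum_{j\le k}w_j+t=O(hk^3)=O(k^{-2}).$$

As $t$ is an integer, $t=0$ and $b=k$. Also $d^*=O(k^3)$, so the integers $z_j=x_j-n_j$ are $O(k^3)$ and (11) holds. Finally, $e_i\ge-w_{i+1}$ by (2). Thus (11) gives $z_{i+1}-z_i>-1$, that is, $z_{i+1}\ge z_i$. □

**Theorem 3** *Given $n,p_1,p_2,s_1,s_2$ and $F_1$ in binary, deciding whether some schedule has $F\le F_1$ is PSPACE-complete under polynomial-time many-one reductions.*

*Proof* A nondeterministic machine can guess the sizes one at a time, storing only the number of items used, the last two completion times and the accumulated cost. This takes polynomial space, so the problem is in PSPACE by Savitch (1970). For hardness, consider the instance of Sect. 4.3.

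Suppose that $\Psi$ is true, and take $R$ and $f$ from Lemma 6. Put
$$z_j=|R\cap\{1,\dots,j-1\}|+f\,[j=k].$$
These numbers are nondecreasing, are $O(k^2)$, and sum to $\bar z$. Hence $x_j=n_j+z_j$ is a schedule to which Lemma 8 applies. Its cut set is $R$, possibly with $k-1$ added, and an added cut increases no $y_j$. Therefore
$$\frac{F-F_0}{hU}\le\Gamma(R)+\lambda kf-\Gamma_\beta+O(1/k)\le\Gamma_0-\Gamma_\beta,$$
so $F\le F_1$.

Conversely, suppose that some schedule has $F\le F_1$. By Lemmas 9 and 8, and since $m_i\ge1$ on its cut set $R$, we have $\Gamma(R)\le\Gamma_0+O(1/k)$. By Lemma 6, $\Psi$ is true. □

Multiplying all times and the threshold by a common denominator shows that the theorem also holds for integer data.

## 5 Conclusions

The discrete problem can be solved exactly in cubic time in $n$, and it can be approximated with a number of operations independent of $n$. With binary input, its decision version is PSPACE-complete. In particular, the problem is NP-hard. Moreover, unless NP = PSPACE, there is no polynomial-length encoding of optimal schedules that can be checked and evaluated in polynomial time.

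The hard instances have very large lots and almost equal processing times, and the reduction depends on integrality. It leaves open the exact complexity of the continuous variant, and of the discrete variant with a fixed ratio $p_2/p_1$. We also do not know whether the exponent in Theorem 1 can be reduced.

## Appendix A: Bounds on the size and the number of sublots

The proof of Lemma 1 refines the splitting argument of Alfieri et al. (2021, Appendix A). Their bound has $p_2$ in the denominator, whereas we need $p$.

*Proof of Lemma 1* Take the lexicographically largest optimal schedule. Let $x$ be its largest size, and let $i$ be the first sublot of that size. We may assume $x\ge2$. Split this sublot into parts of sizes $u=\lfloor x/2\rfloor$ and $v=\lceil x/2\rceil$, in this order. By (1), no item is delayed by more than $s$. We claim that the first part finishes at least $pv/2-s$ earlier than sublot $i$ did.

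The first part starts on $M_2$ at time $\max\{C_{1i}-p_1v,\,C_{2,i-1}\}$, which is no later than before. It occupies $M_2$ for $p_2v$ less time. This proves the claim if $p_2\ge p/2$ or $i=1$. So let $p=p_1>2p_2$ and $i>1$.

Suppose $w_{i-1}\ge p_1$, and move one item of the original schedule from sublot $i$ to sublot $i-1$. Then $C_{2,i-1}$ grows by $p_2$, and no other sublot is delayed. The moved item gains at least $p_2(x-1)\ge p_2x_{i-1}$. The new schedule is therefore optimal and lexicographically larger, a contradiction.

Hence $w_{i-1}<p_1$, and $C_{2,i-1}\le C_{1,i-1}+p_1+s+p_2(x-1)$. It follows that
$$C_{1i}-C_{2,i-1}\ge(p_1-p_2)(x-1)-s\ge pv/2-s .$$
Since sublot $i$ started on $M_2$ no earlier than $C_{1i}$, the claim holds in this case too.

The split thus changes $F$ by at most $ns-puv/2$. Optimality gives $x^2-1\le4uv\le8ns/p$. □

*Proof of Lemma 2* Consider a suffix of an optimal schedule with at least two sublots and with $m$ items. Put $\omega=\sqrt{mp/s}$.

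Merge the last two sublots, of sizes $u$ and $v$. The items of the first are delayed by at most $2pv$. Those of the second are delayed by at most $\max\{p_2u-s_1,-s_2\}\le pu-s/2$. Optimality gives $v(3pu-s/2)\ge0$. Thus $m\ge s/(6p)$ and $\omega\ge2/5$.

Number the sublots and the items of the suffix starting from 1. Let $\bar\imath$ be the average, over its items, of the number of the sublot containing the item. We show that $\bar\imath\le20\omega$. If $ms<p$, then $\bar\imath\le m\le\omega$, so assume $ms\ge p$.

Let $T_1\le T_2$ be the times at which the machines become available for the suffix, and put $\phi(l)=\max\{T_1+p_1l,\,T_2+p_2l\}$. If item $l$ is in sublot $i$, it finishes no earlier than $\phi(l)+is/2$.

Compare this with a suffix made of sublots of size $y=\lceil\sqrt{ms/p}\rceil\le2\sqrt{ms/p}$, the last one possibly smaller. Bounding each critical path shows that item $l$ then finishes by
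$$\phi(l)+(\lceil l/y\rceil+1)s+2py\le\phi(l)+(5\omega+2)s .$$
Optimality gives $\bar\imath\le10\omega+4\le20\omega$.

Consequently, at most $m/2$ items remain after the first $\lfloor40\omega\rfloor$ sublots of the suffix. Apply this repeatedly, starting with the whole schedule, until at most one sublot remains. We obtain
$$b\le1+40\sqrt{np/s}\,\sum_{t\ge0}2^{-t/2}\le1+137\sqrt{np/s}.\qquad\square$$
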